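# WEAK CONVERGENCE OF NONEXPANSIVE ITERATES BY COMPARISON OF TWO MINIMA

Claude

*Autonomous unpublished manuscript*

Sharpening a result of F. E. Browder and W. V. Petryshyn [5], Z. Opial [10] proved that the iterates of a nonexpansive asymptotically regular self-mapping of a closed convex set in a Hilbert space converge weakly to a fixed point, provided a fixed point exists. His proof and its present-day form (see [1], [3, Chapter 5]) extract weakly convergent subsequences, show that their limits are fixed points, and then show that these limits coincide. This note gives a proof with none of these steps. We minimize a function, add a linear perturbation, minimize again, and compare the two values. The argument needs only completeness and the parallelogram law.

The one lemma required is in §1, and Opial's theorem is proved in §2. In §3 the same comparison gives his extension to uniformly convex spaces with a weakly continuous duality mapping; there we do use weak compactness. In §4 the proof of §2 is reused to obtain Baillon's ergodic theorem, and in §5 it is compared with earlier proofs. All three theorems are known, and only the argument is offered as new.

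**1.** Throughout, $C$ is a nonempty closed convex set and $T:C\to C$ is *nonexpansive*, that is, $\|Ty-Tz\|\le\|y-z\|$ on $C$. We call $T$ *asymptotically regular* if $T^{n+1}x-T^nx\to0$ for each $x\in C$. Scalars are real; in a complex space one takes real parts of inner products and functionals.

For $b_n=0$, the minimizer in the following lemma is the asymptotic center of M. Edelstein [8]. The proof is the usual proof of the projection theorem.

LEMMA 1. *Let $K$ be a nonempty closed convex subset of a Hilbert space $X$. If $\{x_n\}\subset X$ and $\{b_n\}\subset\mathbb R$ are bounded, then*

$$f(y)=\limsup_{n\to\infty}\,\bigl[\|x_n-y\|^2+b_n\bigr]$$

*has exactly one minimizer on $K$.*

PROOF. The function $f$ is bounded below and is Lipschitz on bounded sets. Put $m=\inf_K f$. For $y,z\in K$ the parallelogram law gives

$$m\le f\Bigl(\frac{y+z}2\Bigr)\le\frac{f(y)+f(z)}2-\frac{\|y-z\|^2}4 .$$

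So a minimizing sequence is Cauchy, its limit is a minimizer, and any two minimizers are equal. ∎

Constant sequences give the point $Py$ of $C$ nearest to a given $y\in X$. We recall that

$$\|u-Py\|\le\|u-y\|\qquad(u\in C,\ y\in X).\tag{1}$$

Indeed, comparing $Py$ with $Py+t(u-Py)$ as $t\downarrow0$ shows that $(u-Py,\,y-Py)\le0$, and (1) follows on expanding $\|(u-Py)-(y-Py)\|^2$.

**2.** We can now prove the main theorem of [10].

THEOREM 1 (Opial). *Suppose that $C$ is a closed convex subset of a Hilbert space $X$, and that $T:C\to C$ is nonexpansive, is asymptotically regular, and has a fixed point. Then each orbit $x_n=T^nx$, $x\in C$, converges weakly to a fixed point of $T$.*

PROOF. The distance from $x_n$ to any fixed point is nonincreasing, so $\{x_n\}$ is bounded. For $h\in X$, let $c_h$ be the unique minimizer on $X$ of

$$f_h(y)=\limsup_{n\to\infty}\,\bigl[\|x_n-y\|^2+2(x_n,h)\bigr].$$

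Shifting the index, and using $(x_{n+1}-x_n,h)\to0$, nonexpansiveness and (1), we get

$$f_h(TPy)=\limsup_{n\to\infty}\,\bigl[\|Tx_n-TPy\|^2+2(x_n,h)\bigr]\le f_h(y).\tag{2}$$

By uniqueness, $c_h=TPc_h$. Thus $c_h\in C$ and $Tc_h=c_h$, so $\|x_n-c_h\|$ converges. Writing $c=c_0$, we therefore have

$$f_0(c_h)+2\limsup_{n\to\infty}\,(x_n,h)=f_h(c_h)\le f_h(c+h)=f_0(c)+2(c,h)+\|h\|^2.\tag{3}$$

The last equality comes from expanding $\|(x_n-c)-h\|^2$, whereupon the term $2(x_n,h)$ cancels. Since $f_0(c)\le f_0(c_h)$, it follows that

$$2\limsup_{n\to\infty}\,(x_n-c,h)\le\|h\|^2\qquad(h\in X).$$

Replace $h$ by $\pm th$, divide by $t$, and let $t\downarrow0$. This gives $(x_n-c,h)\to0$ for every $h$. ∎

**3.** The Banach space theorem of [10] can be reached with a different perturbation $b_n$. We first extend the lemma.

LEMMA 2. *Lemma 1 holds in every uniformly convex Banach space.*

PROOF. We use the following known fact (cf. [13]): for $R,\varepsilon>0$ there is $\eta>0$ such that

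$$G(u,v):=\frac{\|u\|^2+\|v\|^2}2-\Bigl\|\frac{u+v}2\Bigr\|^2\ge\eta\quad\text{if }\|u\|,\|v\|\le R,\ \|u-v\|\ge\varepsilon.$$

To verify it, suppose that $G(u_k,v_k)\to0$ along such pairs. Since $G(u,v)\ge\frac14(\|u\|-\|v\|)^2$, the norms of $u_k$, $v_k$ and their midpoint have a common limit along a subsequence. Uniform convexity then forces $u_k-v_k\to0$ along that subsequence, a contradiction.

Again $f$ is bounded below and continuous, and its sublevel sets are bounded. Choose $R$ so that $\|x_n-y\|\le R$ for all $n$ whenever $f(y)\le m+1$. If $y,z\in K$ lie in this sublevel set and $\|y-z\|\ge\varepsilon$, then

$$m\le f\Bigl(\frac{y+z}2\Bigr)\le\frac{f(y)+f(z)}2-\eta.$$

We conclude as in Lemma 1. ∎

Let $\mu:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\mu(0)=0$. A *duality mapping* with gauge $\mu$ is a mapping $J:X\to X^*$ satisfying $\|Jy\|=\mu(\|y\|)$ and $(Jy,y)=\mu(\|y\|)\|y\|$. Its weak continuity will be used only in the sequential form: if $y_n\to y$ weakly, then $(Jy_n,w)\to(Jy,w)$ for each $w\in X$.

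THEOREM 2 (Opial). *Theorem 1 remains true when $X$ is a uniformly convex Banach space with a weakly continuous duality mapping $J$.*

PROOF. As before, $\{x_n\}$ is bounded. If $\{b_n\}$ is bounded and $b_{n+1}-b_n\to0$, a shift of the index shows that the function $f$ of Lemma 2 satisfies $f(Ty)\le f(y)$ on $C$. Its minimizer on $C$ is therefore a fixed point.

Let $c$ be this minimizer for $b_n=0$. Given $z\in C$, let $q$ be the minimizer for $b_n=-\|x_n-z\|^2$; here $b_{n+1}-b_n\to0$ by boundedness and asymptotic regularity. For the second function we have $f(q)\le f(z)=0$. As $\|x_n-c\|$ and $\|x_n-q\|$ converge, we obtain

$$\lim_{n\to\infty}\|x_n-c\|\le\lim_{n\to\infty}\|x_n-q\|\le\liminf_{n\to\infty}\|x_n-z\|\qquad(z\in C).\tag{4}$$

Let $u$ be the weak limit of a subsequence of $\{x_n\}$. Closed convex sets are weakly closed, so $u\in C$. Put $z=(u+c)/2$ and $w=z-c=u-z$. Since $w=(x_n-c)-(x_n-z)$,

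$$(J(x_n-z),w)\le\mu(\|x_n-z\|)\,\bigl(\|x_n-c\|-\|x_n-z\|\bigr).$$

By (4), the upper limit of the right side is at most $0$. Along the subsequence, the left side tends to $(Jw,w)=\mu(\|w\|)\|w\|$. Hence $w=0$ and $u=c$.

Uniformly convex spaces are reflexive, so every subsequence of $\{x_n\}$ has a weakly convergent subsequence. Its limit must be $c$, and the theorem follows. ∎

Inequality (4) expresses $\Delta$-convergence, in the sense of T. C. Lim [9], relative to $C$. For the passage from such an inequality to weak convergence under Opial's condition, see also [12, Remark 3.4].

**4.** With averages in place of terms, the proof in §2 needs no regularity assumption. It then yields the theorem of J.-B. Baillon [2], of which other short proofs appear in [4] and, using invariant means, in [11].

THEOREM 3 (Baillon). *Suppose that $C$ is a closed convex subset of a Hilbert space and that $T:C\to C$ is nonexpansive and has a fixed point. Then, for each $x\in C$, the averages $N^{-1}\sum_{n<N}T^nx$ converge weakly to a fixed point of $T$.*

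PROOF. In Lemma 1 and in the proof of Theorem 1, replace $\limsup a_n$ by

$$L(a_n)=\limsup_{N\to\infty}\frac1N\sum_{n<N}a_n .$$

On bounded sequences, $L$ is monotone and sublinear, and $L(a_n+a'_n)=L(a_n)+\lim a'_n$ when $\{a'_n\}$ converges. These properties suffice for Lemma 1 and for (3). Inequality (2) holds because shifting the index in either summand changes the $N$th average by $O(1/N)$. We obtain a fixed point $c$ with $2L\bigl((x_n-c,h)\bigr)\le\|h\|^2$ for all $h$, and the same scaling completes the proof. ∎

**5.** The shortest earlier proof of Theorem 1 known to me has five steps.

1. Weak sequential compactness provides weak cluster points.
2. They lie in $C$, because $C$ is weakly closed.
3. They are fixed points, because $I-T$ is demiclosed.
4. Two of them, $u$ and $v$, coincide, because $\|x_n-u\|^2-\|x_n-v\|^2$ converges.
5. A bounded sequence with only one weak cluster point converges weakly.

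The standard proofs of the facts in steps 1 and 2 themselves rest on the projection theorem. In §2, the proof of the projection theorem is carried out once, as Lemma 1, and the five steps are replaced by (2) and (3). No subsequence is chosen, and the weak topology enters only through the definition of the conclusion. If the compactness and closedness theorems are taken for granted, the two proofs have similar length. The saving is that those theorems, demiclosedness and the uniqueness argument for cluster points are all dispensed with.

Several ingredients are borrowed. Opial already identified the limit as the fixed point minimizing $\lim\|x_n-y\|$. The observation that the asymptotic center of an orbit is fixed, which is essentially (2) for $h=0$, is Edelstein's [8]. The closest method is that of the $\Delta$-convergence proofs, such as [7], which compare the asymptotic centers of subsequences. Linear perturbation is a familiar device in convex analysis, but I have not found the comparison (3) in earlier proofs of this theorem.

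Finally, §2 uses the assumed fixed point only to bound the orbit, and asymptotic regularity only through $(x_{n+1}-x_n,h)\to0$. The same proof therefore gives the refinement of R. E. Bruck [6]: for a nonexpansive self-mapping of a closed convex set in a Hilbert space, a bounded orbit converges weakly to a fixed point as soon as $x_{n+1}-x_n\to0$ weakly.
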